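# Local Error Bounds for Regularized Noisy Linear Inverse Problems via a Gaussian Comparison of Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider estimating $x_0\in\mathbb R^n$ from $y=Ax_0+z\in\mathbb R^m$ by minimizing a convex loss plus a convex regularizer, where $A$ has i.i.d. Gaussian entries. Gordon's lemma compares optimal values. It controls the total error but does not resolve single coordinates. We prove a comparison theorem for the solutions themselves. It covers every almost surely solvable maximal monotone inclusion with a Gaussian bilinear coupling, for all $m$ and $n$, with no smoothness, strong convexity or separability. The least-norm solution solves Gordon's auxiliary problem exactly, for vectors $(g,h)$ whose density with respect to the standard Gaussian law is at most $\sqrt{2\pi}(\|g\|+\|h\|)$.

We deduce local error bounds. For the square-root lasso with arbitrary noise independent of $A$, the error on a block $T$ of a block-separable regularizer is at most about $\|z\|\sqrt{\delta_T/(m-\delta)}$. Here $\delta$ and $\delta_T$ are the Gaussian squared distances to the scaled subdifferential of the regularizer and of its block. For non-separable regularizers we obtain bounds in the dual norm and for every Lipschitz statistic. The bounds extend to all 1-Lipschitz convex losses when the noise is a fixed vector plus Gaussian noise, with a squared Gaussian width in place of $m$. They require $m-\delta\gtrsim\sqrt{m\log(m+n)}$, or its analogue, and carry an additive $\sqrt{\log(m+n)}$ in the numerator.

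## I. Introduction

### A. Motivation

A structured signal $x_0\in\mathbb R^n$ is observed through $y=Ax_0+z\in\mathbb R^m$ and estimated by

$$\hat x\in\arg\min_x\ \mathcal L(y-Ax)+\frac{\lambda}{\sqrt m}f(x),\tag{1}$$

where the loss $\mathcal L$ and the regularizer $f$ are convex. The Euclidean loss $\mathcal L=\|\cdot\|$ gives the square-root lasso, or $\ell_2$-lasso [2]. Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries. For this loss, every convex $f$ and every $z$ independent of $A$, Thrampoulidis, Oymak and Hassibi [1] proved that, up to deviation terms,

$$\|\hat x-x_0\|\le 2\|z\|\frac{\sqrt\delta}{\sqrt m-\sqrt\delta}.\tag{2}$$

The parameter $\delta<m$ is the Gaussian squared distance to $\lambda\partial f(x_0)$. They proposed other losses as a direction for further work.

Bound (2) gives the size of the error but not its location. It allows the whole error to sit on one coordinate of a sparse vector, or on one singular direction of a matrix.

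This limitation comes from the method. Gordon's lemma [3] compares the optimal *values* of two random problems. To learn about a minimizer, one must show that excluding it from a set raises the value. Values fluctuate at relative order $m^{-1/2}$, and the objective typically grows only quadratically. The minimizer is therefore located to relative accuracy about $m^{-1/4}$, while the error of one coordinate is of order $m^{-1/2}$. Discontinuous properties, such as the exact rank of $\hat x$, are harder still to reach.

### B. Contribution

Theorem III.1 compares *solutions*. It applies to any almost surely solvable maximal monotone inclusion with a Gaussian bilinear coupling, and so to (1) with any finite convex loss. Every property of the solution of Gordon's auxiliary problem passes to the original problem. The failure probability grows by a factor of order $\sqrt{m+n}$, apart from a logarithmic term. No growth condition on the objective is needed.

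Theorem III.2 uses this to localize (2). If $f$ splits across a block $T$ of coordinates and $m-\delta\gg\sqrt{m\log(m+n)}$, the $\ell_2$-lasso satisfies, with high probability,

$$\|\hat x_T-x_{0,T}\|\le(1+o(1))\,\|z\|\,\frac{\sqrt{\delta_T}+O(\sqrt{\log(m+n)})}{\sqrt{m-\delta}}.\tag{3}$$

The numerator depends only on the block, and the rest of the signal enters only through the denominator. The theorem also treats non-separable $f$. It treats arbitrary 1-Lipschitz convex losses when the noise is a fixed vector plus Gaussian noise.

Throughout, $A$ is Gaussian and independent of $z$. We assume that (1) has a minimizer almost surely, and $\hat x$ denotes the one of least norm.

### C. Related work

Stojnic [4] used Gordon's lemma for a precise analysis of the lasso. His method was developed in [5] and became the convex Gaussian min-max theorem (CGMT) [6], which gives asymptotic errors for general losses and regularizers [7], [8]. It also gives distributional results for the lasso [9], [10]. The description of the lasso as a denoiser, and the correction terms in (8) below, originate in approximate message passing [11].

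Coordinatewise results have come from incoherence conditions [17], leave-one-out arguments [10], [13], [14] and Stein's formula [15]. Our proof uses the Kac–Rice formula, which was applied to empirical risks in [18], [19]. Section III-C compares these works with the present one.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard normal density and $C$ for absolute constants. The vectors $g_0\in\mathbb R^m$ and $h_0\in\mathbb R^n$ are always independent and standard normal.

### A. Convex geometry

*1) Gaussian squared distance.* For a nonempty closed convex set $\mathcal C$, put $\delta(\mathcal C)=\mathbb E\operatorname{dist}^2(h_0,\mathcal C)$. Jensen's inequality gives $\operatorname{dist}(0,\mathcal C)\le\mathbb E\operatorname{dist}(h_0,\mathcal C)\le\sqrt{\delta(\mathcal C)}$. By convexity,

$$\operatorname{dist}(bv,\mathcal C)\le b\operatorname{dist}(v,\mathcal C)+(1-b)\sqrt{\delta(\mathcal C)},\qquad 0\le b\le1.\tag{4}$$

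*2) Proximal maps.* For a closed proper convex $\psi$, the map $\operatorname{prox}_\psi(v)=\arg\min_w\frac12\|w-v\|^2+\psi(w)$ is 1-Lipschitz. Moreover $w=\operatorname{prox}_\psi(w+s)$ if and only if $s\in\partial\psi(w)$. In particular $\operatorname{prox}_{\theta\psi}$ vanishes on $\theta\partial\psi(0)$, so

$$\|\operatorname{prox}_{\theta\psi}(\theta v)\|\le\theta\operatorname{dist}(v,\partial\psi(0)).\tag{5}$$

*3) Monotone operators.* A set-valued map $\mathcal T$ is monotone if $(v-v')^T(q-q')\ge0$ whenever $v\in\mathcal T(q)$ and $v'\in\mathcal T(q')$. It is $\mu$-strongly monotone if $\mathcal T-\mu I$ is monotone. We use the following facts from [22].

- Subdifferentials of closed proper convex functions are maximal monotone.
- A maximal monotone operator has a closed graph and a closed convex zero set. It stays maximal monotone when a monotone linear map is added.
- If it is also strongly monotone, it has exactly one zero.
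- Its Yosida approximation $\mathcal T_\nu$ is single-valued, monotone and $1/\nu$-Lipschitz, and $\mathcal T_\nu(q+\nu v)=v$ for $v\in\mathcal T(q)$.

### B. Concentration and the Kac–Rice formula

**Lemma II.1** ([24], [25]). *If $\Phi$ is 1-Lipschitz, then $\mathbb P(\Phi(h_0)\ge\mathbb E\Phi(h_0)+t)\le e^{-t^2/2}$. Also $\mathbb P(\|g_0\|^2\le m-t\sqrt{2m})\le e^{-t^2/2}$.*

**Lemma II.2** (Kac–Rice formula, [23, Ch. 6]). *Let $O\subset\mathbb R^d$ be open and let $\xi$ be a nondegenerate Gaussian vector. Let $F(q)=F_0(q)+L(q)\xi$, where $F_0$ and $L$ are smooth and every $L(q)$ maps onto $\mathbb R^d$. Write $p_q$ for the density of $F(q)$. For every Borel function $Y\ge0$,*

$$\mathbb E\sum_{q\in O:\,F(q)=0}Y(q,\xi)=\int_O p_q(0)\,\mathbb E\big[Y(q,\xi)\,|\det DF(q)|\ \big|\ F(q)=0\big]\,dq.\tag{6}$$

In this finite-dimensional form, (6) is the coarea formula applied to the two projections of the manifold $\{(q,\xi):F=0\}$.

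## III. Results

**Theorem III.1** (Comparison of solutions). *Let $\mathcal T$ be a maximal monotone operator on $\mathbb R^n\times\mathbb R^m$, and let $G\in\mathbb R^{m\times n}$ have i.i.d. $\mathcal N(0,1)$ entries. Assume that*

$$(G^Tu,\,-Gw)\in\mathcal T(w,u)\tag{7}$$

*has a solution almost surely. Let $(\hat w,\hat u)$ be the solution nearest to a fixed point $q_*$.*

*On an enlarged probability space, there are unit vectors $e_w,e_u$ and scalars $\alpha,\beta>0$ with*

$$\hat w=\|\hat w\|e_w,\qquad \hat u=\|\hat u\|e_u,\qquad \alpha-\beta=e_u^TGe_w,$$

*such that the vectors*

$$g=\alpha e_u-Ge_w,\qquad h=\beta e_w+G^Te_u\tag{8}$$

*satisfy, for every Borel function $\Xi\ge0$,*

$$\mathbb E\,\frac{\Xi(g,h)}{\alpha+\beta}\ \le\ \sqrt{2\pi}\ \mathbb E\,\Xi(g_0,h_0).\tag{9}$$

*The constant $\sqrt{2\pi}$ is optimal.*

By (8), $\alpha=h^Te_w$ and $\beta=g^Te_u$. Hence $\alpha+\beta\le\|g\|+\|h\|$, and the density of $(g,h)$ with respect to the standard Gaussian law is at most $\sqrt{2\pi}(\|g\|+\|h\|)$. We use this in the following form. For every Borel set $E$, every $K\ge1$ and every $t>0$,

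$$\mathbb P\big((g_0,h_0)\in E\big)\le Ke^{-t^2/2}\ \Longrightarrow\ \mathbb P\big((g,h)\in E\big)\le 8K(\sqrt{m+n}+t)\,e^{-t^2/2}.\tag{10}$$

For the error bounds, let $\lambda>0$ and let $f$ be closed, proper and convex, with $\partial f(x_0)\ne\emptyset$. Constraints may therefore be included in $f$. Put $\delta=\delta(\lambda\partial f(x_0))$. We consider two settings.

- **(I)** $\mathcal L=\|\cdot\|$, and $z\ne0$ is any fixed vector. Put $\sigma=\|z\|$ and $\omega=\sqrt m$.
- **(II)** $\mathcal L$ is convex and 1-Lipschitz, and $z=o+\xi$. Here $o$ is any fixed vector, and $\xi\sim\mathcal N(0,\frac{\sigma^2}{m}I)$ is independent of $A$, with $\sigma>0$. Put $\omega=\mathbb E\max_{v\in\partial\mathcal L(o)}v^Tg_0$.

In both settings $\omega\le\sqrt m$.

**Theorem III.2** (Local error bounds). *Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries. Assume that (1) has a minimizer almost surely, and let $\hat x$ be the one of least norm. In setting (I) or (II), take $t>0$ with $10t\omega<\omega^2-\delta$, and put*

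$$\Theta=\frac{\sigma}{\sqrt{\omega^2-\delta-10t\omega}}.$$

*(a) Suppose $f(x)=f_T(x_T)+f_{T^c}(x_{T^c})$, and put $\delta_T=\delta(\lambda\partial f_T(x_{0,T}))$. With probability at least $1-C\sqrt{m+n}\,e^{-t^2/2}$,*

$$\|\hat x_T-x_{0,T}\|\le\Theta\big(\sqrt{\delta_T}+2t\big).$$

*(b) Suppose $f$ is a norm whose dual norm satisfies $f^\circ\le\|\cdot\|$. With probability at least $1-C\sqrt{m+n}\,e^{-t^2/2}$,*

$$f^\circ(\hat x-x_0)\le\Theta\big(\lambda+\mathbb Ef^\circ(h_0)+2t\big).$$

*(c) For any $f$, there are random scalars $\tau,\theta$ with the following property. For each 1-Lipschitz $\Phi$, with probability at least $1-C(m+n)^{3/2}e^{-t^2/2}$, we have $0<\tau\le\theta\le\Theta$ and*

$$\big|\Phi(\hat x)-\mathbb E_{h_0}\Phi\big(\operatorname{prox}_{\theta\lambda f}(x_0+\tau h_0)\big)\big|\le(2t+1)\,\Theta.$$

### A. Interpretation

*1) Gordon's two problems have the same solution.* Suppose (7) describes the saddle points of $\Psi(w,u)-u^TGw$, where $\Psi$ is convex–concave. Gordon's auxiliary objective is

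$$\Psi(w,u)+\|w\|\,g^Tu-\|u\|\,h^Tw.$$

Take $(g,h)$ from (8). Since $g^T\hat u\ge0$ and $h^T\hat w\ge0$, this objective is convex in $w$ at $u=\hat u$ and concave in $u$ at $w=\hat w$. By (8), the two objectives have the same optimality conditions and the same value at $(\hat w,\hat u)$. So $(\hat w,\hat u)$ is an exact saddle point of the auxiliary problem, for data that are Gaussian up to (9). The theorem itself does not need an objective function.

*2) Convex estimators are denoisers.* Let $\mathcal L$ be any finite convex loss and fix $z$. Put

$$G=\sqrt mA,\qquad w=x-x_0,\qquad\psi(w)=\lambda\big(f(x_0+w)-f(x_0)\big).$$

A point $x$ minimizes (1) if and only if some $u\in\partial\mathcal L(y-Ax)$ satisfies $G^Tu\in\partial\psi(w)$. This is (7) with

$$\mathcal T(w,u)=\partial\psi(w)\times\sqrt m\,\big(\partial\mathcal L^*(u)-z\big),\tag{11}$$

where $\mathcal L^*$ is the convex conjugate. The solutions are saddle points and form a product set, so $q_*=(-x_0,0)$ selects the least-norm minimizer.

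If $\hat w\ne0$ and $\hat u\ne0$, put $\tau=\|\hat w\|/\beta$ and $\theta=\tau/\|\hat u\|$. The formula for $h$ becomes $\hat w+\theta G^T\hat u=\tau h$, that is,

$$\hat x=\operatorname{prox}_{\theta\lambda f}(x_0+\tau h).\tag{12}$$

This identity is exact, for every $m$ and $n$.

*3) Errors in other norms.* In part (c), take $\Phi(x)=\|x-x_0\|_\diamond$ for any seminorm $\|\cdot\|_\diamond\le\|\cdot\|$. The error of (1) in that seminorm is at most the largest mean error of the denoiser over $\tau\le\theta\le\Theta$, plus $(2t+1)\Theta$.

### B. Application to sparse, low-rank and robust estimation

*1) Sparse signals.* Let $f=\|\cdot\|_1$ and $t=\sqrt{3\log(m+n)}$, and assume $10t\omega<\omega^2-\delta$. Part (b) gives, with probability at least $1-C/(m+n)$,

$$\|\hat x-x_0\|_\infty\le\Theta\big(\lambda+\sqrt{2\log(2n)}+2t\big).$$

For the $\ell_2$-lasso, this covers the whole range $m>\delta$ of (2), apart from the term $10t\sqrt m$. For the group lasso, part (a) bounds each group separately.

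*2) Low-rank matrices.* Let $X_0\in\mathbb R^{d\times d}$ have rank $r$, and let $f$ be the nuclear norm. Since $\mathbb Ef^\circ(h_0)\le2\sqrt d$, part (b) gives

$$\|\hat X-X_0\|_{\rm op}\le\Theta\big(\lambda+2\sqrt d+2t\big).$$

For $\lambda=2\sqrt d$ one has $\delta\le 6rd+2d$ [1], [5]. Once $m$ exceeds this by the stated margin, the $\ell_2$-lasso has operator-norm error $O(\Theta(\sqrt d+t))$, against $O(\Theta(\sqrt{rd}+t))$ in Frobenius norm.

Theorem III.1 also transfers discontinuous properties.

**Corollary III.3.** *Let $X_0\in\mathbb R^{d\times d}$, let $f$ be the nuclear norm, let $\mathcal L\ge0$ be convex and 1-Lipschitz, and fix any $z$. If $t>0$ and $\lambda\ge2\sqrt d+t$, then for every $m$,*

$$\mathbb P\big(\operatorname{rank}\hat X>\operatorname{rank}X_0\big)\le8\big(\sqrt{m+d^2}+t\big)e^{-t^2/2}.$$

*Proof.* If $\hat u=0$, then $\hat X$ minimizes $f$, so $\hat X=0$. If $\hat w=0$, then $\hat X=X_0$. Otherwise (12) says that $\hat X$ is obtained by soft-thresholding the singular values of $X_0+\tau h$ at level $\theta\lambda$. Here $\theta\ge\tau$, because $\|\hat u\|\le1$. By Weyl's inequality, at most $\operatorname{rank}X_0$ of them survive when $\|h\|_{\rm op}\le\lambda$. Now apply Lemma II.1 and (10). ∎

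*3) Outliers.* Let $\mathcal L=\|\cdot\|_1/\sqrt m$, and let $o$ have $s$ nonzero entries of arbitrary size. Then

$$\omega^2=\frac2\pi\,m\,(1-s/m)^2.$$

All three bounds thus hold for regularized least absolute deviations, uniformly in the size of the outliers. For this loss, $\omega^2>\delta$ is a sufficient condition, and we do not claim that it is the exact threshold.

### C. Comparison to related work

*1) Global bounds.* With $T=\{1,\dots,n\}$, part (a) has leading term $\|z\|\sqrt{\delta/(m-\delta)}$. This removes the factor 2 from (2). The formula is due to [5], and its asymptotic validity is known from the CGMT [6], [7]. What is new here is its local form. The leading constant cannot be improved: for $f=0$, the formula $\|z\|\sqrt{|T|/(m-n)}$ is the error of least squares on $T$.

*2) Distributional results.* For the $\ell_1$ penalty in the proportional regime, [10] controls Lipschitz statistics to relative accuracy about $m^{-1/4}$. For sparse and robust regression, [12] obtains finer bounds through message passing. Part (c) has accuracy of order $\sigma\sqrt{\log(m+n)/m}$ for every convex $f$, provided $\omega^2-\delta$ is of order $m$ and $m\gg\log(m+n)$. Unlike those works, it leaves the two scalars $\tau,\theta$ random.

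*3) Coordinatewise results.* The leave-one-out analyses [10], [13], [14] concern particular separable penalties. The normality results of [15] need strong convexity or comparable conditions. The approximation by a denoiser in [16] concerns the regime where the effective dimension is small relative to $m$. Some of these works give exact limit laws or allow non-Gaussian matrices, which we do not.

*4) Exact densities.* Zhou [20] obtained the joint density of the lasso and its subgradient for a fixed design. The Kac–Rice analyses [18], [19] evaluate counts of critical points to exponential order. We never evaluate the Kac–Rice integral. Instead, we compare its integrand pointwise with that of the auxiliary problem.

## IV. Proof of Theorem III.1

Write $q=(w,u)$ and $S_G\,q=(-G^Tu,\,Gw)$. The map $S_G$ is skew-symmetric, and (7) reads $0\in\mathcal T(q)+S_Gq$.

We reduce the theorem to a smooth case with a small random ridge term. The ridge term is needed because $Gw$ and $G^Tu$ share the coordinate $u^TGw$, so their joint law is degenerate.

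**Lemma IV.1.** *Let $\mathcal T$ be single-valued, smooth and strongly monotone, with $\mathcal T(0)\ne0$. Let $\eta$ be a centered nondegenerate normal variable, independent of $G$ and conditioned to be positive. Let $q=(w,u)$ be the unique zero of*

$$F(q)=\mathcal T(q)+(\eta w,0)+S_Gq.$$

*Then $w\ne0$ and $u\ne0$ almost surely. The conclusions (8) and (9) hold for $(w,u)$, and the law of $\kappa=\alpha\beta$ is a mixture of the laws $\mathrm{Gamma}(j,1)$, $1\le j\le m$.*

**Approximation.** For $\mu>0$, let $q^\mu$ be the zero of $\mathcal T+S_G+\mu(\cdot-q_*)$. For any solution $q$ of (7), monotonicity gives $(q^\mu-q_*)^T(q^\mu-q)\le0$. Hence $\|q^\mu-q_*\|\le\|q-q_*\|$. Every limit point as $\mu\to0$ solves (7), so $q^\mu\to(\hat w,\hat u)$ almost surely.

Fix $\mu$. For $\nu>0$, define $\mathcal T_{\mu,\nu}$ in three steps:

1. Convolve $\mathcal T_\nu$ with a smooth probability density supported in the ball of radius $\nu^2$. This changes it by at most $\nu$.
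2. Add $\mu(\cdot-q_*)$.
3. Add a constant vector of norm at most $\nu$, so that the result is nonzero at the origin.

Apply Lemma IV.1 to $\mathcal T_{\mu,\nu}$ with $\eta=\nu|\eta_0|$, where $\eta_0$ is standard normal. Let $v\in\mathcal T(q^\mu)$ satisfy $v+S_Gq^\mu+\mu(q^\mu-q_*)=0$. For fixed $G$ and $\eta_0$, the corresponding map $F$ has norm $O(\nu)$ at $q^\mu+\nu v$. Since $F$ is $\mu$-strongly monotone, its zero tends to $q^\mu$ as $\nu\to0$.

A diagonal choice now gives solutions $q_i$, each covered by Lemma IV.1, that converge in probability to $(\hat w,\hat u)$.

**Passage to the limit.** The tuples $(G,q_i,e_{w,i},e_{u,i},\kappa_i)$ are tight, so a subsequence converges in law. In the limit, $q$ is the selected solution for $G$. The relations $w=\|w\|e_w$ and $u=\|u\|e_u$ persist. Also $\kappa>0$ almost surely, because every $\kappa_i$ stochastically dominates an exponential variable.

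The equations $\alpha\beta=\kappa$ and $\alpha-\beta=e_u^TGe_w$ define positive $\alpha,\beta$ as continuous functions of the tuple. The vectors $g,h$ are then continuous in it as well. Fatou's lemma for weak convergence gives (9) for bounded continuous $\Xi\ge0$. This is an inequality between finite Borel measures, so it extends to all Borel $\Xi\ge0$.

**Optimality of the constant.** Let $\mathcal T$ be the normal cone operator of the single point $(e_1,e_1)$. Then $\alpha=h_1$ and $\beta=g_1$. For $\Xi=(g_1+h_1)\mathbf 1\{g_1,h_1>0\}$, the left side of (9) equals 1, while $\mathbb E\,\Xi(g_0,h_0)=1/\sqrt{2\pi}$.

**Proof of (10).** Take $\Xi=\sqrt2\,\|(g,h)\|\mathbf 1_E$ in (9), and write $X=\|(g_0,h_0)\|$. Then $\mathbb P((g,h)\in E)\le2\sqrt\pi\,\mathbb E[X\mathbf 1_E]$. By Lemma II.1,

$$\mathbb E[X\mathbf 1_E]\le(\sqrt{m+n}+t)Ke^{-t^2/2}+\int_t^\infty e^{-s^2/2}ds\le2K(\sqrt{m+n}+t)e^{-t^2/2}.$$

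It remains to prove Lemma IV.1.

### A. Proof of Lemma IV.1

Write $\mathcal T=(\mathcal T_1,\mathcal T_2)$. If $w=0$, the equation $\mathcal T_2(0,u)=0$ determines $u$ independently of $G$. The remaining equation $G^Tu=\mathcal T_1(0,u)$ then has probability zero, unless $u=0$ and $\mathcal T(0)=0$, which is excluded. The case $u=0$ is the same after conditioning on $\eta$. We may therefore work on $O=\{w\ne0,\ u\ne0\}$.

For $q\in O$, put $a=\|w\|$, $b=\|u\|$, $e_w=w/a$ and $e_u=u/b$. Let $P_w$ and $P_u$ be the orthogonal projections onto $w^\perp$ and $u^\perp$. From now on $\eta$ is unconditioned, and we count zeros only when $\eta>0$.

**Step 1: the auxiliary field.** Let

$$\ell(w,u)=\|w\|g_0^Tu-\|u\|h_0^Tw,\qquad \tilde F(q)=\mathcal T(q)+(\eta w,0)+(\nabla_w\ell,\,-\nabla_u\ell).$$

For this field, put $\alpha=h_0^Te_w$, $\beta=g_0^Te_u$ and $G_0=e_uh_0^T-g_0e_w^T$. Direct differentiation gives

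$$(\nabla_w\ell,-\nabla_u\ell)=S_{G_0}q,\qquad D(\nabla_w\ell,-\nabla_u\ell)=S_{G_0}+\operatorname{diag}\Big(\frac{b\beta}{a}P_w,\ \frac{a\alpha}{b}P_u\Big).\tag{13}$$

The matrix $G_0$ satisfies

$$P_uG_0P_w=0,\qquad g_0=\alpha e_u-G_0e_w,\qquad h_0=\beta e_w+G_0^Te_u.\tag{14}$$

Call a zero of $\tilde F$ *regular* if $\alpha,\beta,\eta>0$. We claim there is at most one. At a regular zero $q$, the function $\ell(\cdot,u)$ is convex and $\ell(w,\cdot)$ is concave. Writing $\mathcal A=(\nabla_w\ell,-\nabla_u\ell)$, we get for any $q'=(w',u')$

$$\mathcal A(q)^T(q'-q)\le\ell(w',u)-\ell(w,u').$$

If $q'$ is also a regular zero, add the same inequality with the roles exchanged. This gives $(\mathcal A(q)-\mathcal A(q'))^T(q-q')\ge0$. Strong monotonicity of $\mathcal T$ then forces $q=q'$.

**Step 2: conditioning on a zero.** Fix $q\in O$. The vector $F(q)-\mathcal T(q)$ is the image of the independent Gaussian variables

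$$\big(\eta,\ \ e_u^TGe_w,\ \ P_wG^Te_u,\ \ P_uGe_w\big)\tag{15}$$

under an invertible linear map $L_q$. Indeed, with $\gamma=e_u^TGe_w$, its components along $e_w$ and $e_u$ are $\eta a-b\gamma$ and $a\gamma$. Its other components are $-bP_wG^Te_u$ and $aP_uGe_w$.

By (13) and (14), the vector $\tilde F(q)-\mathcal T(q)$ is the image under the same map of

$$\big(\eta,\ \ \alpha-\beta,\ \ P_wh_0,\ \ -P_ug_0\big).\tag{16}$$

The conditions $F(q)=0$ and $\tilde F(q)=0$ therefore set (15) and (16) equal to the same deterministic value. Denote its first two entries by $\eta(q)$ and $\gamma(q)$, and put $O_+=\{q\in O:\eta(q)>0\}$.

The first, third and fourth entries have the same joint law in (15) and (16). Let $\rho(q)$ be their density at the required value, divided by $|\det L_q|$.

The two conditions also give $G-P_uGP_w$ and $G_0$ the same deterministic value, which we call $G_0(q)$. Under the first condition, $P_uGP_w$ remains a standard Gaussian matrix from $w^\perp$ to $u^\perp$. Under the second, the only remaining variable is $\beta$, with $\alpha=\beta+\gamma(q)$.

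**Step 3: the two determinants.** For $q\in O_+$, put

$$M(q)=D\mathcal T(q)+\operatorname{diag}(\eta(q)I_n,0)+S_{G_0(q)}.$$

Choose orthonormal bases of $\mathbb R^n$ and $\mathbb R^m$ that contain $e_w$ and $e_u$. Let $I$ and $J$ index the basis vectors in $w^\perp$ and $u^\perp$. Let $c_{kl}(q)$ be the sum of the principal minors of $M(q)$ obtained by deleting $k$ indices of $I$ and $l$ indices of $J$.

Every principal submatrix of $M(q)$ has positive definite symmetric part, and hence positive determinant. So all $c_{kl}$ are positive. At a regular zero, (13) gives

$$\det D\tilde F(q)=\sum_{k,l}c_{kl}\Big(\frac{b\beta}{a}\Big)^k\Big(\frac{a\alpha}{b}\Big)^l\ \ge\ \sum_kc_{kk}\,(\alpha\beta)^k.\tag{17}$$

The $c_{kl}$ are the coefficients of a polynomial that does not depend on the bases, so they are continuous in $q$.

Given $F(q)=0$, we have $DF(q)=M(q)+Z$. Here $Z_{ji}=-Z_{ij}$ are independent standard normal variables for $(i,j)\in I\times J$, and the other entries of $Z$ vanish. This matrix also has positive determinant. We claim that

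$$\mathbb E\big[\det DF(q)\mid F(q)=0\big]=\sum_kk!\,c_{kk}.\tag{18}$$

The computation is that of Godsil and Gutman [21]. Expand the determinant over permutations, and choose each factor from either $M$ or $Z$. A term has zero mean unless every chosen $Z_{ij}$ comes with $Z_{ji}$, in which case the permutation transposes $i$ and $j$. Each such pair contributes $(-1)\,\mathbb E Z_{ij}Z_{ji}=1$. The other factors sum to the principal minor of $M$ on the unmatched indices. Finally, there are $k!$ matchings between two given sets of size $k$. This proves (18).

**Step 4: the comparison.** By Lemma II.2 and (18), the zero of $F$, conditioned on $\eta>0$, has density

$$2\rho(q)\varphi(\gamma(q))\sum_kk!\,c_{kk}(q)\qquad\text{on }O_+.$$

Given $q$, draw $\kappa>0$ with density

$$\frac{e^{-\kappa}\sum_kc_{kk}\kappa^k}{\sum_kk!\,c_{kk}}.$$

This is a Gamma mixture of the stated kind. Define $\alpha,\beta>0$ by $\alpha\beta=\kappa$ and $\alpha-\beta=\gamma(q)$, and define $g,h$ by (8).

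The pair $(g,h)$ is a function of $(q,\kappa)$. By (14), it equals the value of $(g_0,h_0)$ under the conditions $\tilde F(q)=0$, $\alpha,\beta>0$ and $\alpha\beta=\kappa$. Write $\Xi(q,\kappa)$ for the value of $\Xi$ at this pair. Then

$$\mathbb E\,\frac{\Xi(g,h)}{\alpha+\beta}=2\int_{O_+}\rho\,\varphi(\gamma)\int_0^\infty e^{-\kappa}\sum_kc_{kk}\kappa^k\ \frac{\Xi(q,\kappa)}{\alpha+\beta}\,d\kappa\,dq.\tag{19}$$

Now apply Lemma II.2 to the regular zeros of $\tilde F$, with weight $\Xi(g_0,h_0)$. There is at most one such zero, and none when $\eta\le0$. Therefore

$$\tfrac12\,\mathbb E\,\Xi(g_0,h_0)\ \ge\ \int_{O_+}\rho\int_{\alpha=\beta+\gamma,\ \alpha,\beta>0}\varphi(\alpha)\varphi(\beta)\,\det D\tilde F\ \ \Xi(q,\alpha\beta)\,d\beta\,dq.$$

On this half-line, $\kappa=\alpha\beta$ increases from $0$ to $\infty$, and

$$d\kappa=(\alpha+\beta)\,d\beta,\qquad\varphi(\alpha)\varphi(\beta)=\frac{\varphi(\gamma)\,e^{-\kappa}}{\sqrt{2\pi}}.$$

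Substitute these and use (17). The right side is then at least $1/(2\sqrt{2\pi})$ times the right side of (19). This proves (9). ∎

## V. Proof of Theorem III.2

Let $G$ and $\psi$ be as in Section III-A, and put $\mathcal C=\partial\psi(0)=\lambda\partial f(x_0)$. Write $w=\hat x-x_0$ and $a=\|w\|$. Let $u\in\partial\mathcal L(y-A\hat x)$ be the selected dual vector, and put $b=\|u\|\le1$ and $s=G^Tu\in\partial\psi(w)$.

The theorem follows from one lemma.

**Lemma V.1.** *There are random variables $h\in\mathbb R^n$, $\tau$ and $\theta$ with the following property. Let $E\subset\mathbb R^n$ be a Borel set with $\mathbb P(h_0\in E)\le Ke^{-t^2/2}$, where $K\ge1$. With probability at least $1-CK\sqrt{m+n}\,e^{-t^2/2}$, we have $h\notin E$, $\operatorname{dist}(h,\mathcal C)\le\sqrt\delta+t$, and*

$$w=\operatorname{prox}_{\theta\psi}(\tau h+e),\qquad\|e\|\le t\Theta,\qquad0<\tau=b\theta\le\theta\le\Theta.\tag{20}$$

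**Part (a).** Let $\mathcal C_T=\lambda\partial f_T(x_{0,T})$, and take $E=\{\operatorname{dist}(h_T,\mathcal C_T)>\sqrt{\delta_T}+t\}$. The proximal map in (20) splits across $T$ and $T^c$. By (5) and (4),

$$\|w_T\|\le\theta\operatorname{dist}(bh_T,\mathcal C_T)+t\Theta\le\Theta(\sqrt{\delta_T}+2t).$$

**Part (b).** Take $E=\{f^\circ(h)>\mathbb Ef^\circ(h_0)+t\}$. By (20), $w=\tau h+e-\theta s'$ for some $s'\in\lambda\partial f(\hat x)$, and $f^\circ(s')\le\lambda$. The triangle inequality gives the claim.

**Part (c).** Put $W(\theta,b;h)=\operatorname{prox}_{\theta\psi}(\theta bh)$. If $W=W(\theta,b;h)$, then $bh-W/\theta\in\partial\psi(W)$. Hence, for any $\theta'>0$,

$$W=\operatorname{prox}_{\theta'\psi}\big(\theta'bh+(1-\theta'/\theta)W\big).$$

Together with (5), this gives, for $\theta,\theta'\in(0,\Theta]$,

$$\|W(\theta,b;h)-W(\theta',b';h)\|\le|\theta-\theta'|\operatorname{dist}(bh,\mathcal C)+\Theta\,|b-b'|\,\|h\|.\tag{21}$$

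Let $Q=\lceil4\sqrt{m+n}\rceil$, and consider the grid $(\theta',b')=(i\Theta/Q,\,j/Q)$ with $1\le i,j\le Q$. At each grid point, $\Phi(x_0+W(\theta',b';h))$ is $\Theta$-Lipschitz in $h$. Let $E$ be the set where $\|h\|>\sqrt n+t$, or where one of these $Q^2$ functions differs from its Gaussian mean by more than $t\Theta$. By Lemma II.1 we may take $K=2Q^2+1$.

Move $(\theta,b)$ to a nearest grid point. By (21) and (4), the realized value changes by at most $(\sqrt\delta+\sqrt n+2t)\Theta/Q$. Its Gaussian mean changes by at most $(\sqrt\delta+\sqrt n)\Theta/Q$. Since $\delta<m$ and $t<\sqrt m/10$, these changes total at most $\Theta$. The vector $e$ and the deviation at the grid point contribute at most $t\Theta$ each. This proves (c). ∎

### A. Proof of Lemma V.1

In each setting, Theorem III.1 supplies $g$ and $h$. Put $D=\operatorname{dist}(h,\mathcal C)$. Comparing $s$ with the point of $\mathcal C$ nearest to $h$, monotonicity of $\partial\psi$ gives

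$$s^Tw\ge h^Tw-aD.\tag{22}$$

We will show that three conditions imply (20). For Gaussian vectors, each fails with probability at most $e^{-t^2/2}$. Since $t<\omega/10\le\sqrt m/10$, the lemma then follows from (10).

**Setting (II).** Write $\xi=\sigma g_1/\sqrt m$, with $g_1$ standard normal, and treat the noise as an extra column:

$$\bar G=[\,G,\ -g_1\,],\qquad\bar w=(w,\sigma),\qquad\bar a=\sqrt{a^2+\sigma^2}.$$

Then $y-A\hat x=o-\bar G\bar w/\sqrt m$. Apply Theorem III.1 to $\bar G$, with (11) modified as follows. Replace $z$ by $o$, and extend $\psi$ by the constraint that the last coordinate equals $\sigma$. We obtain

$$g=\alpha e_u-\bar G\bar w/\bar a,\qquad(h,h')=\beta\bar w/\bar a+\bar G^Te_u,\qquad\alpha\bar a=h^Tw+\sigma h'.$$

With $\tau=\bar a/\beta$, the second relation says

$$s=bh-\frac b\tau\,w,\qquad g_1^Tu=b\Big(\frac\sigma\tau-h'\Big).\tag{23}$$

Let $\Omega=\max_{v\in\partial\mathcal L(o)}v^Tg$, attained at $v$. This is a 1-Lipschitz function of $g$. The three conditions are

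$$\Omega\ge\omega-t,\qquad D\le\sqrt\delta+t,\qquad h'\le t.$$

Monotonicity of $\partial\mathcal L$ gives $(u-v)^T(-\bar G\bar w)\ge0$. Using this, (22), $\alpha>0$ and $\|v\|\le1$, we find

$$\begin{aligned}\sigma g_1^Tu&=u^T(-\bar G\bar w)+s^Tw\\&\ge\bar a\Omega-\bar a\alpha+h^Tw-aD\\&=\bar a\Omega-aD-\sigma h'\ \ge\ \sigma\sqrt{\Omega^2-D^2}-\sigma h'.\end{aligned}$$

The last step is the Cauchy–Schwarz inequality, which applies because $\Omega>D$. By (23),

$$\frac{\sigma b}{\tau}\ge\sqrt{\Omega^2-D^2}-(1-b)h'\ge\sqrt{\omega^2-\delta-4t\omega}-t\ge\sqrt{\omega^2-\delta-10t\omega}.$$

Thus $b>0$, and $\theta=\tau/b$ is at most $\Theta$. The first identity in (23) reads $w+\theta s=\tau h$, which is (20) with $e=0$.

**Setting (I).** Apply Theorem III.1 to (11). Put $\zeta=\sqrt m\,z$ and $N=\|g\|^2$. The three conditions are

$$N\ge m-t\sqrt{2m},\qquad D\le\sqrt\delta+t,\qquad|g^T\zeta|\le t\|\zeta\|.$$

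Let $r=\|\zeta-Gw\|$. Since $u$ is a subgradient of the Euclidean norm at the residual, we have $\zeta-Gw=re_u$ and $u^T(\zeta-Gw)=r$. This holds also when $r=0$. By (8),

$$\zeta+ag=Re_u,\qquad\text{where }R=r+a\alpha=r+h^Tw.$$

Decompose $\zeta=\zeta_\perp-a_0g$ with $\zeta_\perp\perp g$, so that $a_0=-g^T\zeta/N$. Our conditions give $\|\zeta_\perp\|\ge\|\zeta\|/2$. Also $Re_u=\zeta_\perp+(a-a_0)g$, so $R>0$. Put $\tau=R/N$. Then $\beta=g^Te_u=(a-a_0)/\tau$, and (8) gives

$$s=\frac b\tau\,(\tau h+a_0e_w-w).\tag{24}$$

We now compute $u^T\zeta$ in two ways. First,

$$u^T\zeta=b\Big(\frac{\|\zeta_\perp\|^2}{R}-a_0\beta\Big).$$

Second, our conditions give $N-D^2\ge m-\delta-4t\sqrt m>0$. By (22) and Cauchy–Schwarz,

$$u^T\zeta=r+s^Tw\ge R-aD\ge\|\zeta_\perp\|\sqrt{1-D^2/N}-a_0D.$$

Both $D$ and $b\beta$ lie in $[0,\sqrt N]$. Combining the two computations and multiplying by $\sqrt N/\|\zeta_\perp\|$ gives

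$$\frac{b\,\|\zeta_\perp\|}{\tau\sqrt N}\ \ge\ \sqrt{N-D^2}-\frac{|g^T\zeta|}{\|\zeta_\perp\|}\ \ge\ \sqrt{m-\delta-4t\sqrt m}-2t\ \ge\ \sqrt{m-\delta-8t\sqrt m}.$$

Since $\|\zeta_\perp\|^2\le m\|z\|^2$, it follows that

$$\frac{b^2}{\tau^2}\ge\frac Nm\cdot\frac{m-\delta-8t\sqrt m}{\|z\|^2}\ge\frac1{\Theta^2}.$$

Thus $b>0$ and $\theta=\tau/b\le\Theta$. Identity (24) is (20) with $e=a_0e_w$. Finally, $N^2/m\ge m-3t\sqrt m$, so $|a_0|\le t\|z\|\sqrt m/N\le t\Theta$. ∎

## VI. Future directions

Three questions remain open.

1. The factor $\sqrt{m+n}$ in (10) costs $\sqrt{\log(m+n)}$ in the error bounds. Removing it for low-dimensional statistics would give sharp constants for single coordinates.
2. Theorem III.1 allows any fixed noise and any convex loss. For non-Euclidean losses, however, our explicit bound on $\theta$ uses a Gaussian component in the noise.
3. The proof uses Gaussianity of the matrix in an exact way. We do not know which local conclusions survive for other ensembles when $f$ is not separable.

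## References

[1] C. Thrampoulidis, S. Oymak and B. Hassibi, "Simple error bounds for regularized noisy linear inverse problems," arXiv:1401.6578, 2014.

[2] A. Belloni, V. Chernozhukov and L. Wang, "Square-root lasso: pivotal recovery of sparse signals via conic programming," *Biometrika*, 2011.

[3] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[4] M. Stojnic, "A framework to characterize performance of LASSO algorithms," arXiv:1303.7291, 2013.

[5] S. Oymak, C. Thrampoulidis and B. Hassibi, "The squared-error of generalized LASSO: a precise analysis," arXiv:1311.0830, 2013.

[6] C. Thrampoulidis, S. Oymak and B. Hassibi, "Regularized linear regression: a precise analysis of the estimation error," *COLT*, 2015.

[7] C. Thrampoulidis, E. Abbasi and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," *IEEE Trans. Inf. Theory*, 2018.

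[8] Q. Han, "Noisy linear inverse problems under convex constraints: exact risk asymptotics in high dimensions," *Ann. Statist.*, 2023.

[9] L. Miolane and A. Montanari, "The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning," *Ann. Statist.*, 2021.

[10] M. Celentano, A. Montanari and Y. Wei, "The Lasso with general Gaussian designs with applications to hypothesis testing," *Ann. Statist.*, 2023.

[11] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, 2012.

[12] G. Li and Y. Wei, "A non-asymptotic distributional theory of approximate message passing for sparse and robust regression," arXiv:2401.03923, 2024.

[13] N. El Karoui, "On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators," *Probab. Theory Related Fields*, 2018.

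[14] Q. Han and Y. Shen, "Universality of regularized regression estimators in high dimensions," *Ann. Statist.*, 2023.

[15] P. C. Bellec and C.-H. Zhang, "Debiasing convex regularized estimators and interval estimation in linear models," *Ann. Statist.*, 2023.

[16] P. C. Bellec and A. K. Kuchibhotla, "First order expansion of convex regularized estimators," *NeurIPS*, 2019.

[17] M. Massias, Q. Bertrand, A. Gramfort and J. Salmon, "Support recovery and sup-norm convergence rates for sparse pivotal estimation," *AISTATS*, 2020.

[18] A. Maillard, G. Ben Arous and G. Biroli, "Landscape complexity for the empirical risk of generalized linear models," *MSML*, 2020.

[19] K. Asgari, A. Montanari and B. Saeed, "Local minima of the empirical risk in high dimension: general theorems and convex examples," arXiv:2502.01953, 2025.

[20] Q. Zhou, "Monte Carlo simulation for lasso-type problems by estimator augmentation," *J. Amer. Statist. Assoc.*, 2014.

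[21] C. D. Godsil and I. Gutman, "On the matching polynomial of a graph," *Algebraic Methods in Graph Theory*, 1981.

[22] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, Springer, 2011.

[23] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields*, Wiley, 2009.

[24] M. Ledoux, *The Concentration of Measure Phenomenon*, AMS, 2001.

[25] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *Ann. Statist.*, 2000.
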